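# FROM GENERALIZED CROSS-VALIDATION TO A VARIANCE-FREE STEIN FORM FOR EVERY ESTIMATE

Claude

*Autonomous unpublished manuscript*

Short title: Variance-Free Stein Estimates

Keywords and Phrases: blind denoising; generalized cross-validation; nil-trace estimates; oracle inequalities; relative entropy; Stein estimates; unknown variance.

## SUMMARY

Li (1983) observed that the Stein estimate selected by generalized cross-validation has the form $y-\sigma^2g(y)$, where $g$ does not involve $\sigma$. We show that this form is universal. Take any $M$ estimates of an $n$-variate normal mean; they may be nonlinear and discontinuous, and they may use $\sigma$. There is a single map $g$, free of $\sigma$, such that $y-\sigma^2g(y)$ nearly matches each of them at every mean vector. Its excess risk, in units of $\sigma^2$ and integrated with respect to $\log\sigma^2$ over $a\le\sigma^2\le b$, is at most $2\log M+\log\{1+n(b/a-1)^2\}$. We determine the best possible bound up to an additive $o(1)$. We also give a version requiring no range for $\sigma$, an explicit construction, and an extension to correlated errors. A nonlinear analogue of Li's nil-trace estimate then removes $\sigma$ altogether for consistent estimates. For an arbitrary signal distribution, one vector field approximates the scores over a whole range of noise levels, with a total squared error logarithmic in the dimension.

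## 1. Introduction

The attraction of generalized cross-validation (G.C.V.; Craven and Wahba 1979) is that it tunes a linear smoother without being told the error variance. We ask how far this can be carried when the estimates are arbitrary.

Write $t$ for the variance $\sigma^2$, and let

$$y=\mu+\varepsilon,\qquad \mu\in R^n,\qquad \varepsilon\sim N(0,tI_n).\tag{1.1}$$

A *candidate* is a jointly measurable function $\hat\mu_h(y,t)$ with values in $R^n$. The index $h$ runs over a countable set carrying weights $w_h>0$ with sum 1. The loss and the risk of a candidate are

$$L_h=t^{-1}\|\hat\mu_h(y,t)-\mu\|^2,\qquad R_h(\mu,t)=EL_h .$$

On this scale the raw data have risk $n$. A *direction* is a measurable map $g:R^n\to R^n$ that does not depend on $t$. With it goes the estimate in *Stein form*,

$$\tilde\mu=y-t\,g(y),\qquad \tilde R(\mu,t)=t^{-1}E\|\tilde\mu-\mu\|^2 .\tag{1.2}$$

Three examples explain the question.

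**Example 1. Linear estimates.** For $\hat\mu_h=(I-A_h)y$, put

$$g_h(y)=\frac{\operatorname{tr}A_h}{\|A_hy\|^2}\,A_hy .\tag{1.3}$$

Then $y-tg_h$ is the simplified Stein estimate of Li (1983, equation (3.1)), and the G.C.V. criterion equals $n/\|g_h\|^2$. Thus G.C.V. chooses the longest $g_h$, and the selected Stein estimate again has the form (1.2).

**Example 2. Nonlinear estimates.** Thresholding rules, penalized subset selection and Bayes rules all use $t$, as does a trained network that takes the noise level as an input. Here $t$ decides which features of the data are retained. Nothing in these definitions suggests that its role could be reduced to one multiplication.

**Example 3. The factor $t$ is needed.** The data have the same law when $\mu\sim N(0,I)$ and the variance is $t$ as when $\mu=0$ and the variance is $1+t$. The two Bayes rules, $y/(1+t)$ and $0$, are at expected squared distance $n/(1+t)$. An estimate that ignores the variance therefore loses an amount of order $n$ in one of the two cases. Yet both rules have the same $g$, namely $y/(1+t)$.

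Our main result says that the structure in Example 1 is always available. For arbitrary candidates and $0<a<b$, there is one direction such that, for every $h$ and every $\mu\in R^n$,

$$\int_a^b\tilde R(\mu,t)\frac{dt}t\ \le\ \int_a^bR_h(\mu,t)\frac{dt}t+2\log\frac1{w_h}+\log\{1+n(b/a-1)^2\}.\tag{1.4}$$

Earlier guarantees for unknown variance depend on the form of the candidates. Li (1983, 1986, 1987) and Arlot and Bach (2009) treated linear estimates. Belloni, Chernozhukov and Wang (2011) and Sun and Zhang (2012) treated the lasso. Baraud, Giraud and Huet (2014) allow arbitrary candidates, but their bound depends on how well these are approximated by a prescribed collection of linear spaces.

A related question has arisen for diffusion models. Kadkhodaie, Pooladian, Chewi and Simoncelli (2026) justify denoising without the noise level when the signal has low intrinsic dimension, and Shen (2026) studies how well that level can then be estimated. The noise-averaged density of our Section 2 appears in Sahraee-Ardakan, Delbracio and Milanfar (2026). For an infinite range it is a Newtonian potential, as in Stein (1981) and Xu, Liu, Tegmark and Jaakkola (2022). Kim and Ye (2021) and Tachella, Davies and Jacques (2025) separate the score from the noise level by learning it from a training sample. We use one observation, assume nothing about the signal, and do not require that $t$ be estimable.

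Our proofs start from de Bruijn's identity (Stam 1959). The resulting connection between integrated risk and relative entropy was developed by George, Liang and Xu (2006) and Verdú (2010). No and Weissman (2014) combined it with minimax duality. In those works the estimate varies freely with $t$. The new step here is the identity (7.2), which evaluates the risk of one field used at all values of $t$.

Section 2 treats Bayes rules, and Section 3 arbitrary candidates. Section 4 shows that the cost is exact and that some averaging over $t$ is unavoidable. Section 5 disposes of the remaining factor $t$, and Section 6 allows correlated errors. The proofs are collected in Section 7.

Unlike much of Li's theory, our results assume normal errors. They also concern the best direction, which need not be the one that G.C.V. selects.

## 2. Bayes rules: heuristics and a first theorem

Let $\phi_t$ be the density of $N(0,tI_n)$. For a prior $\pi$ on $R^n$ put $p_t=\pi*\phi_t$. The Bayes rule is $y-tg_t(y)$, where $g_t=-\nabla\log p_t$. We want to replace all the $g_t$ by one field.

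Here is a heuristic reason for expecting success. Let $F(t)$ be the Fisher information about $t$ in $p_t$. The data locate $t$ to within about $F^{-1/2}$. The heat equation gives $E\|\partial_tg_t\|^2=-F'(t)$, so not knowing $t$ should cost about $-F'/F$. In other words, $g_t$ can change quickly only by using up information about $t$. Since $F\le n/(2t^2)$, the total cost should be logarithmic in $n$.

For a precise statement, set

$$g=-\nabla\log\int_a^bp_t\,dt .\tag{2.1}$$

Write $D(p\|q)=\int p\log(p/q)$, even when $q$ is not normalized, and define

$$K_n(r)=D\Big(\phi_1\,\Big\|\,\frac1{r-1}\int_1^r\phi_t\,dt\Big),\qquad r>1 .$$

**Theorem 2.1.** *For every $n$, every prior $\pi$ and all $0<a<b$, the direction (2.1) satisfies*

$$\int_a^b\!\int\|g-g_t\|^2p_t\,dy\,dt\ \le\ 2K_n(b/a).\tag{2.2}$$

*Moreover, with $n\ge3$ for the lower bound,*

$$\log\{n(r-1)^2\}-6\ \le\ 2K_n(r)\ \le\ \log\{1+n(r-1)^2\}.\tag{2.3}$$

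The left side of (2.2) is the excess Bayes risk of (1.2), integrated against $dt/t$. It is also the integrated score-matching error of a model that receives no noise level. For comparison, $E\|g_t\|^2$ itself can be as large as $n/t$.

## 3. Every estimate has a variance-free direction

### 3.1. A given range of variances

**Theorem 3.1.** *For any candidates and any $0<a<b$, there is a direction such that, for all $h$ and all $\mu\in R^n$,*

$$\int_a^b\tilde R(\mu,t)\frac{dt}t\le\int_a^bR_h(\mu,t)\frac{dt}t+2\log\frac1{w_h}+2K_n(b/a).$$

Together with (2.3) this gives (1.4). For a single candidate, the average excess risk is at most

$$2+\frac{\log n}{\log(b/a)} .\tag{3.1}$$

The number 2 is the risk of the James–Stein estimate at its shrinkage target. Over a wide range of variances, then, an arbitrary candidate costs hardly more to imitate than the constant estimate 0.

### 3.2. No range of variances

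G.C.V. requires no bounds on $t$. They can be avoided here too, and the comparison can be made on all intervals at once.

**Theorem 3.2.** *Let $n\ge3$. For any candidates there is a direction such that, for all $h$, all $\mu\in R^n$ and all $0<s<u<\infty$,*

$$\int_s^u\tilde R(\mu,t)\frac{dt}t\le\int_s^uR_h(\mu,t)\frac{dt}t+2\log\frac1{w_h}+C\log\Big(n+\frac{\|\mu\|^2+u}s\Big).$$

*Here $C$ is an absolute constant.*

### 3.3. An explicit direction

The last two theorems are proved by duality. At the cost of a second $\log n$, we can write a direction down.

Fix an integer $N\ge1$, and put $q=(a/b)^{1/N}$ and $t_k=bq^k$. A *pass* with candidate $h$ carries $x_0$ to $x_N$ by

$$x_{k+1}=qx_k+(1-q)\hat\mu_h(x_k,t_k)+\{q(1-q)t_k\}^{1/2}z_k ,\tag{3.2}$$

where the $z_k$ are independent $N(0,I_n)$ vectors. This is the sampling step of a diffusion model (Ho, Jain and Abbeel 2020). We alternate passes with fresh noise, in the spirit of Bengio, Yao, Alain and Vincent (2013). Start from a $N(0,(1-q)aI_n)$ vector and proceed as follows.

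(i) Add $N(0,\tau I_n)$ noise, where $\tau$ is exponential with mean $b-a$.

(ii) Stop with probability $1/2$. Otherwise draw $h$ with probability $w_h$, make a pass with it, and return to (i).

Let $m$ be the density of the final vector.

**Theorem 3.3.** *The direction $g=-\nabla\log m$ satisfies, for all $h$ and all $\mu\in R^n$,*

$$\int_a^b\tilde R(\mu,t)\frac{dt}t\le(q^{-1}-1)\sum_{k=0}^{N-1}R_h(\mu,t_k)+2\log\frac1{w_h}+2\log\{1+n(b/a-1)\}+5 .$$

If $R_h$ is continuous in $t$, the first term on the right tends to $\int_a^bR_h\,dt/t$ as $N\to\infty$. The other terms do not depend on $N$. We make no claim that $g$ is cheap to compute.

## 4. The cost is exact

Define

$$P_n(r,M)=\sup\ \inf_g\ \sup_{h,\mu}\int_1^r\{\tilde R(\mu,t)-R_h(\mu,t)\}\frac{dt}t .$$

The first supremum is over all families of $M$ candidates with finite integrated risks. Theorem 3.1 gives $P_n(r,M)\le2\log M+2K_n(r)$.

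**Theorem 4.1.** *(i) Let $n\to\infty$, with $r$ and $M$ allowed to depend on $n$, and put $\gamma=\min(r-1,1)$. If $\gamma\ge n^{-1/2}\log n$ and $\log(Mr)=o(n\gamma)$, then*

$$P_n(r,M)=2\log M+2K_n(r)+o(1).$$

*(ii) For each fixed $n\ge3$, $P_n(r,1)/\log r\to2$ as $r\to\infty$.*

Thus both constants in (3.1) are sharp. The candidates in the proof are Bayes rules, so (2.2) is sharp as well.

Now take $M=1$ and $r=1+n^{-1/2}\log n$. By (2.3), $P_n(r,1)\to\infty$, although $\log r\le n^{-1/2}\log n$. Hence for large $n$ there is a candidate against which every direction has excess risk above $n^{1/2}/\log n$ at some $(\mu,t)$. A logarithmic bound at each separate variance is therefore impossible in general.

## 5. Unknown variance of sampling error

We give three ways of dealing with the factor $t$ in (1.2).

### 5.1. Estimating the variance

Suppose $S\sim t\chi^2_\nu$ is independent of $y$, and put $\hat t=S/(\nu+2)$. The first two moments of $\hat t/t$ both equal $\nu/(\nu+2)$. Expanding the square shows that, when $\tilde R$ is finite, $y-\hat tg(y)$ has risk exactly

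$$\tilde R+\frac2{\nu+2}\,(n-\tilde R).$$

The bounds of Section 3 therefore persist after adding $2n/(\nu+2)$ to the risk, however sensitive the candidates are to $t$.

### 5.2. A nonlinear nil-trace estimate

Example 1 suggests regarding $n/\|g\|^2$ as the G.C.V. score of a general direction. Substituting it for $t$ gives

$$\bar\mu=y-\frac n{\|g(y)\|^2}\,g(y),\tag{5.1}$$

with $\bar\mu=y$ where $g=0$. For (1.3) this is $y-nA_hy/\operatorname{tr}A_h$, which is Li's nil-trace estimate. Put $\bar L=\|\bar\mu-\mu\|^2/t$.

**Theorem 5.1.** *For every direction, all $\mu$ and $t$, and $0<\eta\le1$,*

$$\{E\min(\bar L,\eta^2n)\}^{1/2}\le(1+\eta)\tilde R(\mu,t)^{1/2}+5 .$$

Use the direction of Theorem 3.2, so that (5.1) involves no information about the variance. Fix the ratio $u/s>1$, and let $\rho$ be the average of $R_h(\mu,t)$ over $[s,u]$ against $dt/t$. Suppose that

$$\log(1/w_h)+\log(n+\|\mu\|^2/s)=o(\rho),\qquad\rho=o(n),$$

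and take $\eta=(\rho/n)^{1/4}$. The average truncated risk of $\bar\mu$ is then at most $(1+o(1))\rho$. By Markov's inequality, the average probability of truncation tends to 0. In this sense $\bar\mu$ retains both the rate and the constant of the candidate.

### 5.3. Ordinary risk

When a range for $t$ is known, truncation is unnecessary. Put $Q_h(\mu,t)=EL_h^2$.

**Theorem 5.2.** *Let there be $M$ candidates, and put $r=b/a$.*

*(i) There is an estimate depending on $y$ alone whose risk $\bar R$ satisfies, for all $h$ and $\mu$,*

$$\int_a^b\bar R\,\frac{dt}t\le\int_a^b\Big\{R_h+4r\Big(2+\frac{Q_h}n\Big)\Big\}\frac{dt}t+4r^2\{\log M+K_n(r)\}.$$

*(ii) For $0<\delta\le1/2$ there is a randomized estimate, free of $t$, whose risk at every $\mu$ and every $t\in[a,b]$ is at most*

$$(1+14\delta)\min_h\sup_{|s-t|\le2\delta t}\Big\{R_h(\mu,s)+8r\,\frac{Q_h(\mu,s)}n\Big\}+\frac{C_r}\delta\log\frac{2nM}\delta .$$

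*The constant $C_r$ depends only on $r$.*

Part (ii) involves no averaging over $t$. Suppose that $\log(nM)=o(R_h)$, that $Q_h=o(nR_h)$ near $t$, and that $R_h(\mu,s)/R_h(\mu,t)\to1$ whenever $s/t\to1$. If $\delta\to0$ slowly enough, the bound is at most $(1+o(1))R_h(\mu,t)$. This is the kind of asymptotic optimality known for G.C.V., with no condition on the form of the candidates.

## 6. A variant for correlated errors

Let each index $h$ also specify a nonnegative definite matrix $\Gamma_h$. Under $h$, the errors are $N(0,\Sigma)$ with $\Sigma=tI_n+\Gamma_h$. The Stein form becomes $y-\Sigma g(y)$. Write $\|\Sigma\|$ for the largest eigenvalue.

**Theorem 6.1.** *There is one direction $g$, depending on neither $h$ nor $t$, such that for all $h$ and $\mu$,*

$$\int_a^b\frac{E\|y-\Sigma g(y)-\mu\|^2}{\|\Sigma\|^2}\,dt\le\int_a^b\frac{E\|\hat\mu_h-\mu\|^2}{\|\Sigma\|^2}\,dt+2\log\frac1{w_h}+2K_n(b/a).$$

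For instance, $d$ covariance parameters, each on a grid of $n$ values, add $2d\log n$ to the cost. The covariance is needed only in the final multiplication, even if the data cannot distinguish correlation from signal.

## 7. Proofs

### 7.1. Two lemmas

We use the setting of Section 6 and let each index have its own interval $J_h=[a_h,b_h]$, with length $|J_h|$. Write $E_{h,\mu,t}$ for the corresponding expectation. Choose positive functions $\psi_h$ on $R^n$, put $\Psi=\sum_h\psi_h$, and define

$$c(h,\mu)=2\Big[K_n(b_h/a_h)-E_{h,\mu,b_h}\log\{|J_h|\psi_h(y)\}+\int_{J_h}E_{h,\mu,t}\Psi(y)\,dt-1\Big].\tag{7.1}$$

All these terms will be finite for our choices of $\psi_h$.

Let $\alpha$ be a finitely supported probability on pairs $(h,\mu)$, with marginal $\alpha_h$ and conditional laws $\pi_h$. Sums weighted by $\alpha_h$ run over $\alpha_h>0$. Put

$$p_{h,t}=\pi_h*N(0,tI+\Gamma_h),\qquad m=\sum_h\alpha_h\int_{J_h}p_{h,t}\,dt,$$

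and let $g_{h,t}=-\nabla\log p_{h,t}$ and $g=-\nabla\log m$.

**Lemma 7.1.** *The field $g$ has at most linear growth, and*

$$\sum_h\alpha_h\int_{J_h}\!\int\|g-g_{h,t}\|^2p_{h,t}\,dy\,dt=2\sum_h\alpha_h\{D(p_{h,a_h}\|m)-D(p_{h,b_h}\|m)\}.\tag{7.2}$$

*This quantity is at most $\sum\alpha(h,\mu)c(h,\mu)$.*

*Proof.* The densities involved are normal mixtures with bounded means and with covariances bounded above and below. Their logarithms grow at most quadratically and their logarithmic gradients at most linearly. This justifies the differentiations and integrations by parts below.

Since $mg=\sum\alpha_h\int p_{h,t}g_{h,t}\,dt$, the left side of (7.2) equals

$$\sum_h\alpha_h\int_{J_h}\!\int\|g_{h,t}\|^2p_{h,t}\,dy\,dt-\int\|g\|^2m\,dy .$$

The heat equation $\partial_tp=\Delta p/2$ gives $\frac d{dt}\int p\log p=-\frac12\int\|\nabla\log p\|^2p$. The first term is therefore

$$2\sum_h\alpha_h\int(p_{h,a_h}\log p_{h,a_h}-p_{h,b_h}\log p_{h,b_h}).$$

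The same equation gives $\Delta m=2\sum\alpha_h(p_{h,b_h}-p_{h,a_h})$. Hence

$$\int\|g\|^2m=-\int\Delta m\,\log m=2\sum_h\alpha_h\int(p_{h,a_h}-p_{h,b_h})\log m .$$

Subtraction proves (7.2).

Next, $m\ge\alpha_h\int_{J_h}p_{h,t}\,dt$, and convolution with $\pi_h*N(0,\Gamma_h)$ does not increase relative entropy. Thus

$$D(p_{h,a_h}\|m)\le K_n(b_h/a_h)-\log(\alpha_h|J_h|).$$

Applying $\log x\le x-1$ to $x=m\psi_h/(\alpha_hp_{h,b_h})$ gives

$$-\alpha_hD(p_{h,b_h}\|m)\le\int m\psi_h-\alpha_h+\alpha_h\log\alpha_h-\alpha_h\int p_{h,b_h}\log\psi_h .$$

Insert both bounds in (7.2). The terms $\alpha_h\log\alpha_h$ cancel, and

$$\sum_h\int m\psi_h\le\int m\Psi=\sum\alpha(h,\mu)\int_{J_h}E_{h,\mu,t}\Psi\,dt .$$

This proves the last assertion. □

The next lemma is a standard minimax argument. For $i=(h,\mu)$ let

$$F_i(f)=\int_{J_h}E_{h,\mu,t}\|A_h(t)f(y)-\varepsilon\|^2v_h(t)\,dt ,$$

where $A_h(t)$ is an invertible matrix, $v_h(t)>0$, and both are continuous in $t$.

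**Lemma 7.2.** *Let $B_i\in(-\infty,\infty]$. Suppose that for every finitely supported probability $\alpha$, some $f$ of at most linear growth satisfies $\sum\alpha(i)F_i(f)\le\sum\alpha(i)B_i$. Then one measurable $f$ satisfies $F_i(f)\le B_i$ for all $i$.*

*Proof.* Discard the indices with $B_i=\infty$. If none remain, there is nothing to prove. Fix finitely many indices and $\eta>0$. Consider the vectors that dominate $(F_i(f))_i$ for some $f$ of at most linear growth. They form a nonempty convex set. If this set missed the orthant $\{x_i<B_i+\eta\text{ for all }i\}$, a separating hyperplane would supply an $\alpha$ contradicting the hypothesis. So the sets $C_{i,\eta}=\{f:F_i(f)\le B_i+\eta\}$ have the finite intersection property.

Fix $i_0$, and work in the $L^2$ space of the law of $y$ under $i_0$, averaged over $t$. This law is equivalent to Lebesgue measure, and $C_{i_0,1}$ is bounded in this space. Each $C_{i,\eta}$ is convex and, by Fatou's lemma, closed there. It is thus weakly closed. Weak compactness of $C_{i_0,1}$ gives a point common to all the sets. □

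### 7.2. Proof of Theorem 2.1

For finitely supported $\pi$, apply Lemma 7.1 with one index, $\Gamma=0$ and $\psi=1/(b-a)$. For general $\pi$, take finitely supported priors converging weakly to it. The densities and their gradients converge pointwise, and are bounded uniformly for $t\in[a,b]$. Fatou's lemma gives (2.2).

For $t\ge1$,

$$D(\phi_1\|\phi_t)=\tfrac n2(\log t+t^{-1}-1)\le n(t-1)^2/4 .$$

Retain only the part $[1,1+d]$ of the mixture, where $d\le r-1$, and use convexity. This gives

$$2K_n(r)\le2\log\{(r-1)/d\}+nd^2/6 .$$

Put $x=n(r-1)^2$ and $d=\min\{r-1,(6/n)^{1/2}\}$. The bound is $x/6$ if $x\le6$ and $\log(ex/6)$ otherwise. In both cases it is at most $\log(1+x)$.

For the lower bound let $f$ be the $\chi_n^2$ density. Since $\int_0^\infty t^{-1}f(x/t)\,dt=1/(n-2)$, the density of the squared norm under the mixture is at most $1/\{(r-1)(n-2)\}$. The entropy of $f$ is at most $\frac12\log(4\pi en)$. Therefore

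$$2K_n(r)\ge\log\frac{(r-1)^2(n-2)^2}{4\pi en}.$$

Finally, $n-2\ge n/3$ and $\log(36\pi e)<6$. □

### 7.3. Proofs of Theorems 3.1 and 6.1

Given $\alpha$, take $g$ from Lemma 7.1. Under $\pi_h$, the posterior mean of $\mu$ is $y-\Sigma g_{h,t}$. With expectations taken also over $\pi_h$, orthogonality gives

$$E\|y-\Sigma g-\mu\|^2\le E\|\hat\mu_h-\mu\|^2+\|\Sigma\|^2E\|g-g_{h,t}\|^2 .$$

Use Lemma 7.1, and then Lemma 7.2 with $A_h=\Sigma$ and $v_h=\|\Sigma\|^{-2}$. We obtain one direction such that, for all $h$ and $\mu$,

$$\int_{J_h}\frac{E\|y-\Sigma g-\mu\|^2}{\|\Sigma\|^2}\,dt\le\int_{J_h}\frac{E\|\hat\mu_h-\mu\|^2}{\|\Sigma\|^2}\,dt+c(h,\mu).\tag{7.3}$$

For $J_h=[a,b]$ and $\psi_h=w_h/(b-a)$, we have $c=2\log(1/w_h)+2K_n(b/a)$. This proves Theorem 6.1. Theorem 3.1 is the case $\Gamma_h=0$. □

### 7.4. Proof of Theorem 3.2

Halve the weights, and add the raw data as a candidate of weight $1/2$. Put $t_i=e^{i/n}$ for integer $i$. We apply (7.3) to the indices $(h,i,j)$ with $i<j$, taking $\Gamma=0$, the interval $[t_i,t_j]$, and

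$$\psi_{h,i,j}(y)=\frac{w_h}{4n(j-i)^2}\cdot\frac{t_i}{(t_i+\|y\|^2)^2}.$$

The function $e^x/(1+e^x)^2$ is unimodal, with integral 1 and maximum $1/4$. Its sum over a grid of mesh $1/n$ is therefore at most $n+1/4$. It follows that $\Psi(y)\le\|y\|^{-2}$, and so $E\Psi\le1/\{(n-2)t\}\le1/t$.

Suppose first that $s=t_i$ and $u=t_j$. Since $u/s-1\ge1/n$, (2.3) gives

$$K_n(u/s)-\log(u/s-1)\le\tfrac12\log(2n^2).$$

Jensen's inequality in (7.1) now yields

$$\frac c2\le\log\frac1{w_h}+\frac12\log(2n^2)+\log\{4n(j-i)^2\}+2\log\Big(1+\frac{\|\mu\|^2+nu}s\Big)+\log\frac us .$$

As $j-i=n\log(u/s)$, this has the asserted form.

A general $[s,u]$ consists of a grid interval, possibly empty, and at most two pieces of grid cells. Since $\tilde R\ge0$, its integral over such a piece is at most its integral over the cell. Compare there with the raw data, whose integrated risk over a cell is 1. The pieces contribute at most a constant times $\log\{n+(\|\mu\|^2+u)/s\}$. □

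### 7.5. Proof of Theorem 3.3

Put $T=b-a$, and let $\kappa=E\phi_\tau$. Let $f_h$ be the density obtained by making a pass with $h$ from the initial density $m$. Conditioning on whether any pass was made gives

$$m=f*\kappa,\qquad f=\tfrac12\phi_{(1-q)a}+\tfrac12\sum_hw_hf_h .$$

Integration by parts in $\tau$ shows that $\Delta m/2=(m-f)/T\le m/T$.

The last step of a pass adds noise of variance $v=(1-q)a$, so $m$ is a location mixture of $\phi_v$. In particular $|\log m|$ grows at most quadratically. By Jensen's inequality, the posterior mean of $\|y-x\|^2/(2v)$ in this mixture, with $x$ the location, is at most $-\log\{(2\pi v)^{n/2}m(y)\}$. Hence $\|\nabla\log m\|^2$ and $|\Delta m|/m$ also grow at most quadratically.

Fix $\mu$, and put $P_t=N(\mu,tI)$ and $d(t)=D(P_t\|m)$. Then $2d'(t)=-n/t-E\Delta\log m$. Stein's identity gives

$$\frac{\tilde R}t=\frac nt+E\Delta\log m+E\frac{\Delta m}m\le-2d'(t)+\frac2T .$$

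Consequently

$$\int_a^b\tilde R\,\frac{dt}t\le2\{d(a)-d(b)\}+2 .\tag{7.4}$$

If $\hat\mu_h$ is replaced by $\mu$ in (3.2), each step carries $P_{t_k}$ to $P_{t_{k+1}}$. The relative entropy between the two versions of a step is $(q^{-1}-1)L_h/2$. The chain rule therefore gives

$$D(P_a\|f_h)\le d(b)+\tfrac12(q^{-1}-1)\sum_kR_h(\mu,t_k).\tag{7.5}$$

For $0<s\le a$, the transition $x\mapsto N(\mu+(1-s/a)^{1/2}(x-\mu),sI)$ preserves $P_a$. Its mean relative entropy with respect to the transition $x\mapsto N(x,sI)$ is at most $ns/(2a)$. Thus

$$D(P_a\|f_h*\phi_s)\le D(P_a\|f_h)+\tfrac12\qquad(s\le a/n).$$

Now $m\ge\frac12w_hf_h*\kappa$, and $P(\tau\le a/n)\ge1/(1+nT/a)$. By convexity,

$$d(a)\le D(P_a\|f_h)+\tfrac12+\log(2/w_h)+\log(1+nT/a).$$

Combine this with (7.4) and (7.5), and use $3+2\log2<5$. □

### 7.6. Proof of Theorem 4.1

Take as candidates the Bayes rules of finitely supported priors $\pi_1,\dots,\pi_M$. Let $\bar m$ be the average of $p_{h,t}$ over $h$ and $t\in[1,r]$. For a direction $f$, the integrated excess averaged over $h$ and $\mu\sim\pi_h$ is

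$$M^{-1}\sum_h\int_1^r E\|f-g_{h,t}\|^2dt .$$

It is minimized pointwise by $f=-\nabla\log\bar m$. Hence (7.2) gives

$$P_n(r,M)\ge\frac2M\sum_h\{D(p_{h,1}\|\bar m)-D(p_{h,r}\|\bar m)\}.\tag{7.6}$$

We need two elementary bounds. Write $\phi_J$ for the average of $\phi_t$ over an interval $J$. For $n\ge3$ and $|t-s|\le s/n$,

$$\int\phi_s^2/\phi_t=\{1-(1-s/t)^2\}^{-n/2}\le2 .$$

If $s$ is an endpoint of $J$ and $|J|\ge s/n$, convexity therefore gives

$$\int\phi_s^2/\phi_J\le2n|J|/s .\tag{7.7}$$

Also, for probability densities $p$ and $p'$,

$$D(p\|p')\le\|p-p'\|_1^{1/2}\Big(3+\log\int p^2/p'\Big).\tag{7.8}$$

To see this, use $\log x\le(1-1/x)(1+\log x)$ for $x\ge1$, and then Cauchy–Schwarz. By Markov's inequality, under $p$ the variable $\log(p/p')$ exceeds $\log\int p^2/p'$ by more than $z$ with probability at most $e^{-z}$. This bounds the second factor.

*Part (ii).* Take $\pi_1$ to be the point mass at 0. For $r\ge2$, (7.6) and (7.7) give $P_n(r,1)\ge2K_n(r)-2\log(2n)$. Now use (2.3).

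*Part (i).* We choose random priors under which $\mu$ can be recovered at $t=1$, but under which the data say almost nothing about $(h,t)$ once $t$ is slightly larger. Put

$$\eta=\max\big[n^{-1/2}(\log n)^{3/4},\ \{\gamma\log(Mr)/n\}^{1/2}\big],\qquad\theta=\eta/4,\qquad\xi=2e^{-n\eta^2/16}.$$

Then $\eta=o(\gamma)$ and $\log(2nMr)=o(n\eta)$. Call a quantity *negligible* if it is $O(n^{-k})$ for every $k$. Both $\xi$ and $\xi/\theta$ are negligible.

For each $n$ take $V$ sufficiently large, and put $N=\lceil(Ve^{-\eta})^{n/2}\rceil$. Let each $\pi_h$ be uniform on $N$ points, all $MN$ points being drawn independently from $\phi_V$. For independent $x\sim\phi_V$ and $\varepsilon\sim\phi_t$, define

$$\Lambda_t=\phi_t(\varepsilon)/\phi_{V+t}(x+\varepsilon).$$

The variable $\log\Lambda_t-\frac n2\log(1+V/t)$ is distributed as $\beta\sum_{i\le n}Z_iZ_i'$, with independent standard normal factors and $\beta^2=V/(V+t)$. Its moment generating function at $\pm\theta$ is at most $e^{n\theta^2}$. For large $V$, the choice of $N$ therefore gives

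$$E(N/\Lambda_1)^\theta\le\xi,\qquad E(\Lambda_t/N)^\theta\le\xi\quad(e^{2\eta}\le t\le r).\tag{7.9}$$

*The endpoint $r$.* We use the soft-covering argument of information theory (see Hayashi 2006). Condition on $y$ and on the point that generated it, and apply Jensen's inequality to the other points. Since $\log(1+z)\le z^\theta/\theta$,

$$ED(p_{h,t}\|\phi_{V+t})\le E\log(1+\Lambda_t/N)\le\xi/\theta\qquad(e^{2\eta}\le t\le r).$$

For large $V$ we also have $\|\phi_{V+t}-\phi_V\|_1\le\xi$ for all $t\le r$. Let $m'$ be the average of $p_{h,t}$ over $h$ and $t\in[e^{2\eta},r]$. By Pinsker's inequality, $E\|p_{h,r}-m'\|_1$ is negligible.

Convolution does not increase $\chi^2$ divergence, so (7.7) gives $\int p_{h,r}^2/m'\le2nM$. By (7.8), $ED(p_{h,r}\|m')\to0$. Since $\eta=o(\gamma)$, we have $\bar m\ge(1-o(1))m'$. Thus

$$ED(p_{h,r}\|\bar m)\to0 .\tag{7.10}$$

*The endpoint 1.* Put $\bar\phi=\phi_{[1,r]}$ and $\chi=\bar\phi*\phi_V$. Let $y=x+\varepsilon$, where $x$ is a point of $\pi_h$ and $t=1$. Then $p_{h,1}(y)\ge\phi_1(\varepsilon)/N$. Given $x$ and $\varepsilon$, the mean of $\bar m(y)$ is at most $\bar\phi(\varepsilon)/(MN)+\chi(y)$. Jensen's inequality gives

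$$ED(p_{h,1}\|\bar m)\ge\log M+K_n(r)-E\log(1+W),$$

where

$$W=M\cdot\frac N{\Lambda_1}\cdot\frac{\chi(y)}{\phi_{V+1}(y)}\cdot\frac{\phi_1(\varepsilon)}{\bar\phi(\varepsilon)} .$$

The third factor has mean 1, and by (7.7) the fourth has mean at most $2nr$. Hölder's inequality and (7.9) yield

$$E\log(1+W)\le\frac3\theta EW^{\theta/3}\le\frac3\theta\{\xi(2nMr)^\theta\}^{1/3}\to0 .$$

Together with (7.10), this shows that the right side of (7.6) has expectation at least $2\log M+2K_n(r)-o(1)$. Some choice of the points does at least as well as this expectation. □

### 7.7. Proof of Theorem 5.1

Put $v=t^{1/2}g(y)$ and $e=t^{-1/2}\varepsilon$. Let $e_0=n^{1/2}e/\|e\|$, $\zeta=\|e-e_0\|$ and $x=\|v-e_0\|$. For $v\ne0$,

$$\bar L=\big\|nv/\|v\|^2-e\big\|^2,\qquad\big\|nv/\|v\|^2-e_0\big\|=n^{1/2}x/\|v\| .$$

If $(1+\eta)x\le\eta n^{1/2}$, then $\|v\|\ge n^{1/2}/(1+\eta)$, and the last expression is at most $(1+\eta)x$. Otherwise $\eta n^{1/2}<(1+\eta)x$, and this case includes $v=0$. In both cases

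$$\min(\bar L^{1/2},\eta n^{1/2})\le(1+\eta)x+\zeta\le(1+\eta)\|v-e\|+3\zeta .$$

Now $E\|v-e\|^2=\tilde R$ and $E\zeta^2\le E(\|e\|^2-n)^2/n=2$. Apply Minkowski's inequality. □

### 7.8. Proof of Theorem 5.2

We first allow any intervals $J_h\subset[a,b]$, with $\Gamma_h=0$. Let $\tau(v)$ be the point of $[a,b]$ nearest to $n/\|v\|^2$, with $\tau(0)=b$, and put $T(v)=\tau(v)v$. This map is continuous and piecewise smooth, with Jacobian of norm at most $b$. So it is $b$-Lipschitz.

For $t\in[a,b]$, put $z=t\|v\|^2/n$ and $\lambda=\tau(v)/t$. We claim that

$$t^{-1}\|T(v)-tv\|^2=nz(\lambda-1)^2\le rn(z-1)^2 .\tag{7.11}$$

If $z\ge1$, this follows from $1/z\le\lambda\le1$. If $z<1$, then $1\le\lambda\le r$ and $\lambda z\le1$. Hence $\lambda-1\le\lambda(1-z)$, which again gives (7.11).

Given $\alpha$, use the notation of Lemma 7.1. Under $\pi_h$ we have $tg_{h,t}=E(\varepsilon\mid y)$, and therefore

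$$t\|g_{h,t}\|^2-n=E\big(\|\varepsilon\|^2/t-n\mid y\big)-t^{-1}\operatorname{tr}\operatorname{Cov}(\mu\mid y).$$

The subtracted term lies between 0 and $E(L_h\mid y)$. The left side thus has mean square at most $4n+2EL_h^2$. By (7.11) and the Lipschitz bound,

$$t^{-1}E\|T(g)-tg_{h,t}\|^2\le\frac{2b^2}tE\|g-g_{h,t}\|^2+4r\Big(2+\frac{EL_h^2}n\Big).$$

The left side is the excess Bayes risk of $y-T(g(y))$. Integrate against $dt/t$ and use Lemma 7.1. Lemma 7.2, with $A_h=I$ and $v_h=t^{-2}$, then gives an estimate depending on $y$ alone such that, for all $h$ and $\mu$,

$$\int_{J_h}\bar R\,\frac{dt}t\le\int_{J_h}\Big\{R_h+4r\Big(2+\frac{Q_h}n\Big)\Big\}\frac{dt}t+2r^2c(h,\mu).\tag{7.12}$$

Part (i) is the case $J_h=[a,b]$ and $\psi_h=1/\{M(b-a)\}$.

For (ii), use the range $[a,2b]$, so that $r$ becomes $2r$ in (7.12). Pair each candidate with each interval of length $\delta(1+\delta)a$ whose left endpoint is of the form $a+j\delta^2a\le b$, $j=0,1,\dots$. Take all the $\psi$ equal to one constant, with sum $1/(2b-a)$. There are at most $r/\delta^2$ intervals, so $c\le C_r\log(2nM/\delta)$.

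Apply the resulting estimate to $y+U^{1/2}z$, where $U$ is uniform on $[0,\delta a]$ and $z\sim N(0,I)$ is independent. (For the use of added noise in aggregation, see Nemirovski 2000.) For each $t\in[a,b]$, one of our intervals satisfies

$$[t,t+\delta a]\subset J\subset[(1-\delta^2)t,(1+2\delta)t].$$

The risk at $t$ is therefore at most

$$\frac1{t\delta a}\int_Js\bar R(\mu,s)\,ds\le\frac{(1+2\delta)^2t}{\delta a}\int_J\bar R(\mu,s)\frac{ds}s .$$

Insert (7.12), and use $\int_Jds/s\le\delta a/\{(1-\delta)t\}$ and $(1+2\delta)^2/(1-\delta)\le1+14\delta$. Enlarging $C_r$ completes the proof. □

## References

Arlot, S. and Bach, F. (2009). Data-driven calibration of linear estimators with minimal penalties. arXiv:0909.1884.

Baraud, Y., Giraud, C. and Huet, S. (2014). Estimator selection in the Gaussian setting. Ann. Inst. H. Poincaré Probab. Statist. 50, 1092–1119.

Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. Biometrika 98, 791–806.

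Bengio, Y., Yao, L., Alain, G. and Vincent, P. (2013). Generalized denoising auto-encoders as generative models. Adv. Neural Inf. Process. Syst. 26.

Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. Numer. Math. 31, 377–403.

George, E. I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback–Leibler loss. Ann. Statist. 34, 78–91.

Hayashi, M. (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. IEEE Trans. Inform. Theory 52, 1562–1575.

Ho, J., Jain, A. and Abbeel, P. (2020). Denoising diffusion probabilistic models. Adv. Neural Inf. Process. Syst. 33.

Kadkhodaie, Z., Pooladian, A.-A., Chewi, S. and Simoncelli, E. (2026). Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639.

Kim, K. and Ye, J. C. (2021). Noise2Score: Tweedie's approach to self-supervised image denoising without clean images. Adv. Neural Inf. Process. Syst. 34.

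Li, K. C. (1983). From Stein's unbiased risk estimates to the method of generalized cross-validation. Technical Report 83-34, Purdue University. Published in Ann. Statist. 13 (1985), 1352–1377.

Li, K. C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. Ann. Statist. 14, 1101–1112.

Li, K. C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. Ann. Statist. 15, 958–975.

Nemirovski, A. (2000). Topics in non-parametric statistics. In Lecture Notes in Mathematics 1738. Springer, Berlin.

No, A. and Weissman, T. (2014). Minimax filtering regret via relations between information and estimation. IEEE Trans. Inform. Theory 60, 4832–4847.

Sahraee-Ardakan, M., Delbracio, M. and Milanfar, P. (2026). The geometry of noise: why diffusion models don't need noise conditioning. arXiv:2602.18428.

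Shen, Z. (2026). A statistical theory for blind denoising: minimax estimation of the noise level from a single sample. arXiv:2609.33008.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. Information and Control 2, 101–112.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. Ann. Statist. 9, 1135–1151.

Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. Biometrika 99, 879–898.

Tachella, J., Davies, M. and Jacques, L. (2025). UNSURE: self-supervised learning with unknown noise level and Stein's unbiased risk estimate. Int. Conf. Learning Representations.

Verdú, S. (2010). Mismatched estimation and relative entropy. IEEE Trans. Inform. Theory 56, 3712–3720.

Xu, Y., Liu, Z., Tegmark, M. and Jaakkola, T. (2022). Poisson flow generative models. Adv. Neural Inf. Process. Syst. 35.
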